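# A SHORT PROOF OF THE CHENG–SERFLING RATE, WITH CORRECTED EXPONENT, FOR KERNEL ESTIMATORS OF A LIPSCHITZ DENSITY UNDER A TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheng and Serfling (1979) bounded the mean integrated squared error of kernel estimators of a density which is Lipschitz of order $\beta$ and has tail probabilities $O(t^{-q})$. We give a short self-contained proof, covering the ordinary and recursive estimators together. Put $s=\beta(2q+1)/(2q+2)$. For a square integrable kernel with finite $s$-th absolute moment, and bandwidth of order $n^{-1/(2s+1)}$, the rate is $O(n^{-2s/(2s+1)})$. For finite $q$ this corrects the printed exponents, whose denominators lack a term $\beta$. A separate argument shows that the printed statement then fails, and that no nonrandom bandwidth improves the corrected rate of the ordinary estimator over this class of densities.

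Key phrases: Kernel density estimation; recursive estimators; mean integrated squared error; Lipschitz condition; tail condition.

## 1. Introduction and a translation lemma.

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line. By a *kernel* we mean an integrable real function $K$, not necessarily nonnegative, with $\int K(u)\,du=1$. Put $K_h(u)=h^{-1}K(u/h)$ and consider the estimator

$$g_n(x)=n^{-1}\sum_{i=1}^n K_{h_i}(x-X_i). \tag{1.1}$$

Given positive constants $\{c_n\}$, the choice $h_i=c_n$ yields the *ordinary* estimator $f_n$ of Rosenblatt (1956) and Parzen (1962). The choice $h_i=c_i$ yields the *recursive* estimator $\tilde f_n$ of Wolverton and Wagner (1969). With $\|\cdot\|$ denoting the $L_2$ norm, the *mean integrated squared error* (MISE) is

$$J(f,g_n)=E\|g_n-f\|^2=\int \operatorname{Var}g_n(x)\,dx+\|Eg_n-f\|^2. \tag{1.2}$$

The main theorem of Cheng and Serfling (1979), their Theorem 2, gives a rate for the MISE under two restrictions on $f$. One is the Lipschitz condition

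$$|f(x)-f(y)|\le L|x-y|^\beta\quad\text{for all }x,y, \tag{1.3}$$

where $0<\beta\le1$. (No density satisfies it with $\beta>1$.) The other is that, for some $0<q\le\infty$ and some $R>0$,

$$\int_{|x|>T}f(x)\,dx\le (R/T)^q\quad\text{for all }T>0. \tag{1.4}$$

For $q=\infty$ we read (1.4) as saying that $f$ is supported in $[-R,R]$. In their notation, (1.4) is the condition $C_{f,q}<\infty$.

Their proof rests on inequalities from a separate report, Serfling (1979), which compare $f$ with an *arbitrary* density. But the bias of (1.1) involves only *translates* of $f$, and a translate satisfies (1.4) about its own center. The squared difference can therefore be integrated directly. Write

$$\Delta_t(x)=f(x-t)-f(x),\qquad p=1/(q+1),$$

with $p=0$ when $q=\infty$.

**LEMMA.** *Let the density $f$ satisfy (1.4). If $\varepsilon>0$ and $\sup_x|\Delta_t(x)|\le\varepsilon$, then*

$$\|\Delta_t\|^2\le(4R+2)\,\varepsilon^{2-p}.$$

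PROOF. Take $T=R\varepsilon^{-p}$, so that the tail probability in (1.4) is at most $\varepsilon^{1-p}$. On $[-T,T]\cup[t-T,t+T]$ use $\Delta_t^2\le\varepsilon^2$. Elsewhere use $\Delta_t^2(x)\le\varepsilon[f(x)+f(x-t)]$. Integration gives

$$\|\Delta_t\|^2\le4T\varepsilon^2+2\varepsilon\cdot\varepsilon^{1-p}=(4R+2)\,\varepsilon^{2-p}.\qquad\square$$

Truncation of this kind is a classical device. The idea of combining a uniform bound with (1.4), and the resulting power of $\varepsilon$, are due to Serfling. Section 2 derives the rate from the lemma. Section 3 justifies our correction of the printed statement and plays no part in the proof of the rate.

## 2. On the rate for the MISE.

We first recall the relevant earlier results. Watson and Leadbetter (1963) obtain rates from the decay of the characteristic function of $f$, and Nadaraya (1974) from its derivatives of order two or more. For densities in an $L_2$ Nikol'skii class, the standard method is to bound the bias by Minkowski's integral inequality. See Tsybakov (2009, Chapter 1) for $f_n$, and Comte and Marie (2019, Proposition 2.5) for unequal bandwidths. We borrow this step and write it out below.

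Cheng and Serfling state two rates. If $f$ has a continuous square integrable derivative, $\int u^2|K(u)|\,du<\infty$ and $c_n=Cn^{-1/3}$, they give

$$J(f,f_n)=O(n^{-2/3}). \tag{A}$$

For their main theorem, put

$$s=\beta\Big(1-\frac p2\Big)=\frac{\beta(2q+1)}{2(q+1)},\qquad d=(2\beta+1)q+1,$$

all ratios being read as limits when $q=\infty$. Assuming (1.3), (1.4) and $\int|u|^{2s}|K(u)|\,du<\infty$, they assert

$$J(f,f_n)=O(n^{-\beta(2q+1)/d})\quad\text{for}\quad c_n=Cn^{-(q+1)/d}. \tag{B}$$

Two amendments are needed. Both statements require $\|K\|<\infty$, which the authors assume in their variance calculation. Also, their argument bounds the MISE by a multiple of $(nc_n)^{-1}+c_n^{2s}$, and balancing these terms gives $d+\beta$ in place of $d$ in both exponents of (B). This changes nothing for $q=\infty$. For finite $q$, Section 3 shows that the change is unavoidable.

We now prove the amended statement, with the order of the kernel moment reduced from $2s$ to $s$.

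**THEOREM 1.** *Let the density $f$ satisfy (1.3) and (1.4), with $0<\beta\le1$ and $0<q\le\infty$. Let $K$ be a square integrable kernel with $\mu=\int|u|^s|K(u)|\,du<\infty$. Take*

$$c_n=Cn^{-1/(2s+1)}=Cn^{-(q+1)/(d+\beta)},\qquad C>0.$$

*Then both $J(f,f_n)$ and $J(f,\tilde f_n)$ are*

$$O(n^{-2s/(2s+1)})=O(n^{-\beta(2q+1)/(d+\beta)}). \tag{C}$$

PROOF. The lemma, with $\varepsilon=L|t|^\beta$, gives

$$\|\Delta_t\|\le M|t|^s\quad\text{for all }t, \tag{2.1}$$

where $M^2=(4R+2)L^{2-p}$. Both estimators have the form (1.1) with $c_n\le h_i\le c_i$. By Minkowski's integral inequality,

$$\|Eg_n-f\|=\Big\|n^{-1}\sum_{i=1}^n\int K(u)\,\Delta_{h_iu}\,du\Big\|\le M\mu\,n^{-1}\sum_{i=1}^n c_i^s\le2M\mu\,c_n^s .$$

The last step uses $(c_i/c_n)^s\le(n/i)^{1/2}$ and $\sum_{i\le n}i^{-1/2}\le2n^{1/2}$. By independence,

$$\int\operatorname{Var}g_n(x)\,dx\le n^{-2}\sum_{i=1}^nE\int K_{h_i}^2(x-X_i)\,dx=n^{-2}\sum_{i=1}^n\frac{\|K\|^2}{h_i}\le\frac{\|K\|^2}{nc_n}.$$

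Hence (1.2) yields, for every $n$,

$$J(f,g_n)\le\big(C^{-1}\|K\|^2+4M^2\mu^2C^{2s}\big)\,n^{-2s/(2s+1)}.\qquad\square$$

The only earlier proof of this rate known to us is that of Cheng and Serfling. It passes from $L_2$ to $L_1$ distances and then invokes Serfling's variation on Scheffé's theorem, in one form for finite $q$ and another for $q=\infty$. It reaches $\tilde f_n$ through a further lemma on Cesàro means of the MISE. The proof above needs none of these results and makes no division into cases. It also applies as written to signed kernels, whereas their use of Jensen's inequality takes $K\ge0$.

Beyond (2.1), the proof uses nothing about $f$ except that it is a density. If $f$ has a continuous square integrable derivative, then $\Delta_t(x)=-t\int_0^1f'(x-vt)\,dv$, so (2.1) holds with $s=1$ and $M=\|f'\|$. Thus (A) follows as well, for both estimators and any square integrable kernel with finite first absolute moment.

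## 3. On the necessity of the amendments.

A density satisfying (1.3) is at least $f(x)-L$ on $[x,x+1]$. It is therefore bounded by $1+L$, and so is square integrable. For the ordinary estimator with bandwidth $h$, (1.2) becomes

$$J(f,f_n)=(nh)^{-1}\|K\|^2-n^{-1}\|K_h*f\|^2+\|K_h*f-f\|^2. \tag{3.1}$$

Since $\|K_h*f\|\le\|f\|\int|K|$, the middle term is $O(n^{-1})$ uniformly in $h$. Consequently the MISE is infinite unless $\|K\|<\infty$.

For finite $q$ and the bandwidth in (B), the first term of (3.1) has exact order $n^{-2\beta q/d}$. This exceeds both $n^{-1}$ and the rate asserted in (B), so (B) as printed fails for every admissible $f$. The next result shows that another bandwidth cannot repair it. The example is a Weierstrass-type series whose smaller oscillations are spread over longer intervals. The effect of such spreading is familiar from the minimax theory of Juditsky and Lambert-Lacroix (2004).

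**THEOREM 2.** *Let $0<\beta\le1$ and $0<q<\infty$. There is a density $f$, satisfying (1.3) and (1.4) for some $L$ and $R$, such that for every square integrable kernel $K$ and every sequence of positive constants $\{c_n\}$,*

$$\liminf_{n\to\infty}\,n^{2s/(2s+1)}J(f,f_n)>0. \tag{D}$$

PROOF. Write $\phi_g(\xi)=\int e^{i\xi x}g(x)\,dx$. Choose a nonzero real Schwartz function $\psi$ with $\phi_\psi$ supported in $[-\frac12,\frac12]$, and let $w(x)=x^2\psi^2(x)$. Then $w\ge0$ and $\phi_w$ is supported in $[-1,1]$. Put

$$\omega_k=2^{k(q+1)/\beta},\qquad F(x)=\sum_{k\ge1}\omega_k^{-\beta}\,w(2^{-k}x)\,(1+\cos\omega_kx).$$

The $k$-th term is nonnegative and has positive integral at most $2^{1-kq}\int w$. So $f=F/\int F$ is a density. Condition (1.4) follows from

$$\int_{|x|>T}F(x)\,dx\le2\int w(y)\sum_{k:\,2^k|y|>T}2^{-kq}\,dy\le\frac{2\,T^{-q}}{1-2^{-q}}\int|y|^qw(y)\,dy.$$

To check (1.3), note that $w$ satisfies it with some constant $L_w$, and that $|\cos a-\cos b|\le2|a-b|^\beta$. Hence

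$$|F(x)-F(y)|\le2\Big[\sum_{k\ge1}w(2^{-k}x)+L_w\sum_{k\ge1}\omega_k^{-\beta}\Big]\,|x-y|^\beta.$$

The bracket is bounded in $x$, because $w(x)=O(\min\{|x|,|x|^{-1}\})$.

The series for $F$ converges in $L_1$, and its $k$-th term has Fourier transform

$$2^{-kq}\Big[\phi_w(2^k\xi)+\tfrac12\phi_w\big(2^k(\xi-\omega_k)\big)+\tfrac12\phi_w\big(2^k(\xi+\omega_k)\big)\Big].$$

The three pieces are supported within distance $\frac12$ of $0$, $\omega_k$ and $-\omega_k$, respectively. Since $\omega_k=\omega_1^k$ with $\omega_1>2$, only one piece of the whole series contributes on $[\omega_k-\frac12,\omega_k+\frac12]$. Therefore

$$\int_{|\xi-\omega_k|\le1/2}|\phi_F(\xi)|^2\,d\xi=\tfrac14\|\phi_w\|^2\,2^{-k(2q+1)}=\tfrac14\|\phi_w\|^2\,\omega_k^{-2s}.$$

For $N>0$, the least $k\ge1$ with $\omega_k\ge N+1$ has $\omega_k\le\omega_1(N+1)$. It follows that

$$\int_N^\infty|\phi_f(\xi)|^2\,d\xi\ge b\,(N+1)^{-2s}, \tag{3.2}$$

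with $b>0$ independent of $N$.

By the Riemann–Lebesgue lemma, there is $N_0>0$ such that $|\phi_K(\xi)|\le\frac12$ for $\xi\ge N_0$. Plancherel's identity and (3.2) now give, for some $b'>0$ and all $h>0$,

$$\|K_h*f-f\|^2=\frac1{2\pi}\int|1-\phi_K(h\xi)|^2|\phi_f(\xi)|^2\,d\xi\ge\frac b{8\pi}\Big(\frac{N_0}h+1\Big)^{-2s}\ge b'\min\{1,h^{2s}\}.$$

If $h\le n^{-1/(2s+1)}$, the first term of (3.1) is at least $\|K\|^2n^{-2s/(2s+1)}$. Otherwise the third term is at least $b'n^{-2s/(2s+1)}$. The middle term is $O(n^{-1})$ in either case, and (D) follows. $\square$

Thus, for finite $q$, (C) is the best rate for $f_n$ that the hypotheses of Cheng and Serfling can give. This conclusion concerns a fixed kernel with nonrandom bandwidths and is not a minimax bound over all estimators.

## REFERENCES

[1] Cheng, K. F. and Serfling, R. J. (1979). Convergence Rates for the Mean Integrated Squared Errors of Some Nonparametric Density Estimators of Recursive δ-Function Type. Florida State University Statistics Report M505 (ONR Technical Report No. 138).

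[2] Comte, F. and Marie, N. (2019). Bandwidth selection for the Wolverton–Wagner estimator. arXiv:1902.00734.

[3] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* 10, 187–220.

[4] Nadaraya, E. A. (1974). On the integral mean square error of some nonparametric estimates for the density function. *Theor. Prob. Applic.* 19, 133–141.

[5] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.

[6] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* 27, 832–837.

[7] Serfling, R. J. (1979). A Variation on Scheffé's Theorem, with Application to Nonparametric Density Estimation. Florida State University Statistics Report M502. (Cited as quoted in [1].)

[8] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

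[9] Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 480–491.

[10] Wolverton, C. T. and Wagner, T. J. (1969). Asymptotically optimal discriminant functions for pattern classification. *IEEE Trans. Info. Th.* IT-15, 258–265.
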